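# Efficient Estimation of a Functional-Coefficient VAR Model for Dynamic Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Liu (2021) introduced a VAR model for latent conditional quantiles whose coefficients depend on an observed state. The asymptotic covariance they state is at least that of the oracle local linear estimator, which uses the true lagged quantiles as regressors. We construct an asymptotically normal estimator with the same rate and bias whose covariance does not exceed the oracle's. It is strictly smaller almost everywhere if the autoregressive matrix is almost everywhere nonsingular. This covariance is the local asymptotic minimax bound for the kernel-smoothed coefficients under the quantile restrictions. We also obtain efficient root-$n$ estimators of linear functionals and simultaneous confidence bands. We assume a stable first-order recursion with twice continuously differentiable coefficients, stationary $\beta$-mixing data, and a continuously distributed state on an interval. The regressors must be nondegenerate with more than two conditional moments. The conditional laws must be regular and depend on the past only through the state and the regressors.

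**Keywords:** CAViaR; Functional coefficients; Latent regressors; Semiparametric efficiency; Simultaneous inference.

**JEL Classification:** C14, C32, C58.

## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) became a tool of dynamic risk measurement with the CAViaR model of Engle and Manganelli (2004), in which a conditional quantile depends on its own unobserved lag. Xiao and Koenker (2009) estimated such recursions in two linear steps, and White, Kim and Manganelli (2015) studied systems of them. Cai and Liu (2021) let the coefficients of the system vary with an observed state $Z_t$, which gives the FCVAR-DQ model.

Cai and Liu first fit the latent quantiles and then use the fits in a local linear quantile regression. Their Theorem 2.1 states a normal limit whose covariance has two parts. One is the covariance of Cai and Xu (2008) for observed regressors, which we call the oracle covariance. The other is a positive semidefinite contribution from the first stage. The approach is continued in Liu's dissertation and in a later version by Cai, Liu and Su, whose theorems we have not been able to consult. We therefore compare with the oracle, that is, with the second stage run after an error-free first stage.

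In recent related work, Gao, Liu and Peng (2026) derive normal limits for time-varying quantile VARs with observed regressors. Deng, Shen and Chan (2026) obtain convergence rates for nonparametric GARCH recursions. We know of no efficiency result for the FCVAR-DQ model.

In this article, we show that the oracle can be beaten. The coefficient in force at date $t$ affects all later quantiles. The observations that follow a visit of $Z_t$ to $z_0$ are therefore informative about the coefficients at $z_0$, and a local regression discards most of them. Linton and Mammen (2005, 2008) used this mechanism, and the integral equation behind it, in variance and mean models where an unknown function passes through a parametric filter. Here the filter is itself a product of unknown matrix functions, and the criterion is not smooth.

Our contributions, under Assumptions A and B below, are as follows. First, we give an asymptotically normal estimator that improves on the oracle, by a factor that can be arbitrarily large. It requires only linear programs and linear systems. Second, we prove a matching lower bound. Third, we construct confidence bands that hold simultaneously over all coefficients and interior states.

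Several ingredients are borrowed. The weights are optimal instruments in the sense of Chamberlain (1987); for quantiles, see Newey and Powell (1990) and Komunjer and Vuong (2010). We also use one-step estimation with sample splitting (Bickel, 1982) and the density estimator of Powell (1991).

Section 2 contains the model, the estimator and the theorems. Section 3 works out an example, and Section 4 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. A $\kappa\times d$ matrix is identified with the vector of its stacked rows. The space $\mathbb H=L_2([0,1];\mathbb R^{\kappa\times d})$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. The letters $c,C$ denote positive constants and $L$ denotes a quantity $C(\log n)^C$. All three may change from line to line.

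## 2 Functional-Coefficient VAR Model for Dynamic Quantiles

### 2.1 Model Setup

For $1\le t\le n$ we observe a response $u_t\in\mathbb R^\kappa$, a state $Z_t\in[0,1]$ and covariates $U_{t-1}\in\mathbb R^{\kappa_1}$. The leading case is $U_t=(|u_{1t}|,\dots,|u_{\kappa t}|)^T$. Let $\mathcal F_{t-1}=\sigma(Z_s,U_{s-1},u_{s-1}:s\le t)$, with conditional expectation $E_{t-1}$. For fixed $\tau\in(0,1)$, the $\mathcal F_{t-1}$-measurable quantile vector $q_t$ satisfies
$$P(u_{it}<q_{it}\mid\mathcal F_{t-1})=\tau,\qquad q_t=\gamma_0(Z_t)+\Gamma(Z_t)q_{t-1}+B(Z_t)U_{t-1}=G(Z_t)X_t. \tag{1}$$
Here $X_t=(1,q_{t-1}^T,U_{t-1}^T)^T\in\mathbb R^d$, and $G=(\gamma_0,\Gamma,B)$ is unknown.

Apply $\psi(x)=\tau-1\{x<0\}$ coordinatewise, and put $\psi_t=\psi(u_t-q_t)$. With $f_{it}$ the conditional density of $u_{it}$, define
$$D_t=\operatorname{diag}\{f_{it}(q_{it})\},\quad \Psi_t=E_{t-1}\psi_t\psi_t^T,\quad A_t^*=D_t\Psi_t^{-1},\quad W_t=D_t\Psi_t^{-1}D_t.$$

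### 2.2 Properties of the FCVAR-DQ Model

**Assumption A.**

**A1:** $G$ is twice continuously differentiable. For some $\rho\in(0,1)$, $|\Gamma(z_1)\cdots\Gamma(z_j)|\le C\rho^j$ for all $j$ and all $z_1,\dots,z_j$.

**A2:** $V_t=(Z_t,X_t,u_t)$ is strictly stationary and $\beta$-mixing, with $\sum_j\beta(j)<\infty$.

**A3:** $Z_t$ has a density with $c\le f_z\le C$ on $[0,1]$. For each $j\ge1$, $(Z_0,Z_j)$ has a bounded density.

**A4:** For some $p>2$, $E(|X_j|^p\mid Z_0)\le C$ for all $j\in\mathbb Z$. Also, $\Omega(z)=E(X_tX_t^T\mid Z_t=z)\ge cI$.

**A5:** The law of $u_t$ given $\mathcal F_{t-1}$ depends only on $S_t=(Z_t,X_t)$. The $f_{it}$ are uniformly bounded and uniformly Lipschitz. The matrices $D_t$ and $\Psi_t$ are continuous functions of $S_t$ on its support, with $\Psi_t\ge cI$ and $D_t\ge c(1+|X_t|)^{-C}I$.

**Remark 2.1.** The moment order in A4 is lower than in Cai and Liu (2021), whose B5 implies moments of every order for $u_t$. In other respects we ask for more: $\beta$-mixing in place of $\alpha$-mixing, stability of products, bounds uniform in $z$, and A5. The first part of A5 holds in their GARCH and random-coefficient schemes. All of A5 holds if $u_{it}=\sigma_{it}\varepsilon_{it}$ with $\sigma_{it}\ge c$ and i.i.d. innovations independent of the past, provided $\Psi_t$ is nonsingular and the innovation densities are bounded, Lipschitz and positive at nonzero $\tau$-quantiles. Assumption A3 excludes $Z_t=t/n$.

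Let $\Pi_{t,j}=\Gamma(Z_t)\cdots\Gamma(Z_{t-j+1})$ and $\Pi_{t,0}=I$. The derivative of $q_t$ in a direction $v\in\mathbb H$ and the information operator $\mathcal I$ are given by
$$\dot q_t[v]=\sum_{j\ge0}\Pi_{t,j}v(Z_{t-j})X_{t-j},\qquad \langle v,\mathcal Iw\rangle=E\{\dot q_t[v]^TW_t\dot q_t[w]\}. \tag{2}$$
Define the local information matrix
$$\mathcal M(z)=f_z(z)\sum_{j\ge0}E\big[(\Pi_{t+j,j}^TW_{t+j}\Pi_{t+j,j})\otimes X_tX_t^T\mid Z_t=z\big]. \tag{3}$$
Up to the kernel constant, the oracle covariance is
$$\mathcal V(z)=f_z(z)^{-1}\Omega^*(z)^{-1}E[\Psi_t\otimes X_tX_t^T\mid Z_t=z]\,\Omega^*(z)^{-1},$$
where $\Omega^*(z)=E[D_t\otimes X_tX_t^T\mid Z_t=z]$ has diagonal blocks $\Omega_i^*$. The $i$th diagonal block of $\mathcal V$ is $\tau(1-\tau)\Omega_i^{*-1}\Omega\,\Omega_i^{*-1}/f_z$.

**Proposition 2.1.** *Let Assumption A hold.*

*(a) We have $cI\le\mathcal I\le CI$, and $cI\le\mathcal M(z)\le CI$ for almost every $z$. The operator $\mathcal I$ is the sum of multiplication by $\mathcal M$ and a compact operator.*

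*(b) For almost every $z$, $\mathcal V(z)-\mathcal M(z)^{-1}$ is positive semidefinite. If $\Gamma$ is nonsingular almost everywhere, this difference is positive definite almost everywhere.*

### 2.3 Three-stage Estimation Procedure

Set $m=\lceil\log^2n\rceil$, $b=n^{-1/6}$ and $\chi_t=1\{\max_{1\le j\le m+1}|U_{t-j}|\le m\}$. For a power of two $J$, let $\mathcal S_J\subset\mathbb H$ consist of the functions that are affine on each of $J$ equal intervals. Let $P_J$ be the orthogonal projection onto $\mathcal S_J$. We use orthonormal coordinates on this space.

Given a candidate $\tilde G$, let $q_t(\tilde G)$ be the result of running the recursion in (1) with $\tilde G$, started from zero at date $t-m$. Define
$$R_tv=\chi_t\,\frac{d}{da}q_t(\tilde G+av)\Big|_{a=0},\quad \tilde\psi_t=\psi(u_t-q_t(\tilde G)),\quad \tilde D_t=\frac{\operatorname{diag}\big(1\{|u_{it}-q_{it}(\tilde G)|\le b\}\big)}{2b}.$$
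Regard $R_t$ as a matrix on $\mathcal S_J$. A *scoring step* from $\tilde G\in\mathcal S_J$, with $\kappa\times\kappa$ weights $A_t$ and a block of dates $\mathcal T$, returns
$$G^+=\tilde G+\hat H^{-1}\hat s,\qquad \hat s=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}R_t^TA_t\tilde\psi_t,\qquad \hat H=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}R_t^TA_t\tilde D_tR_t. \tag{4}$$
Singular sample matrices are inverted in the Moore–Penrose sense. Each fit in Steps One and Two uses a new block of $\lfloor n/m\rfloor$ dates. Every block, including the final one, is preceded by a gap of that length.

**Step One (pilot).** Let $r=\lfloor(\log n)^{1/3}\rfloor$ and $J_k=2^{\lceil\sqrt r\rceil+k}$.

1. Cut $[0,1]^r$ into cubes of side $2^{-r}$. For each cube and each $i$, run the $\tau$-quantile regression of $u_{it}$ on $(1,U_{t-1},\dots,U_{t-r})$, with coefficients restricted to $[-m,m]$. Use the dates of the first block with $\chi_t=1$ and $(Z_t,\dots,Z_{t-r+1})$ in the cube. Call the resulting predictor $\check q_t$.
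2. With $\check X_t=(1,\check q_{t-1}^T,U_{t-1}^T)^T$, let $G_0$ minimize $\sum\chi_t\chi_{t-1}|\check q_t-v(Z_t)\check X_t|^2$ over $v\in\mathcal S_{J_0}$.
3. Obtain $G_k$ from $G_{k-1}$ by a scoring step in $\mathcal S_{J_k}$ with $A_t=I$. Stop when $J_k\ge n^{1/5}$, and call the result $\tilde G$.

**Step Two (weights).** Let $\tilde S_t$ be $S_t$ with $q_{t-1}(\tilde G)$ in place of $q_{t-1}$. Cut its range into cubes of side $1/m$. Retain a cube if it contains $\tilde S_t$ for at least $n^{7/10}$ dates with $\chi_t=1$. Assign it the matrix $\bar D\bar\Psi^{-1}$, where $\bar D$ and $\bar\Psi$ are the averages of $\tilde D_t$ and $\tilde\psi_t\tilde\psi_t^T$ over those dates. Assign zero to the other cubes. Let $A_t$ be the matrix of the cube containing $\tilde S_t$.

**Step Three (final estimate).** Let $J$ be the smallest power of two with $J\ge n^{4/15}$. On the remaining $N=n\{1-O(1/\log n)\}$ dates, take one scoring step from $\tilde G$ in $\mathcal S_J$ with these weights. Call the result $\hat G$, and put
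$$\hat G_h(z)=\int_0^1 h^{-1}K\{(y-z)/h\}\,\hat G(y)\,dy.$$
Define $G_h$ from $G$ in the same way.

**Remark 2.2.** The tuning sequences were chosen to keep the proofs short, and they are conservative. We make no claim about finite-sample performance.

### 2.4 Large Sample Theory

**Assumption B.** $K$ is a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$. The bandwidth satisfies $h\to0$ and $n^{4/15}h\to\infty$.

Write $\mu_2=\int x^2K(x)dx$ and $\nu_0=\int K^2(x)dx$. Assumption B includes the choice $h\propto n^{-1/5}$ of Cai and Liu (2021).

**Theorem 2.1.** *(Asymptotic Normality) Let Assumptions A and B hold.*

*(a) At every Lebesgue point $z_0\in(0,1)$ of $\mathcal M$, and hence at every interior continuity point and almost every point,*
$$\sqrt{nh}\Big(\hat G_h(z_0)-G(z_0)-\frac{h^2\mu_2}{2}G^{(2)}(z_0)+o(h^2)\Big)\xrightarrow{d}\mathcal N\big(0,\nu_0\mathcal M(z_0)^{-1}\big).$$

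*(b) For every $\ell\in\mathbb H$, $\sqrt n\langle\ell,\hat G-G\rangle\xrightarrow{d}\mathcal N(0,\langle\ell,\mathcal I^{-1}\ell\rangle)$.*

**Remark 2.3.** The rate and bias in (a) are those of Theorem 2.1 of Cai and Liu (2021). Their covariance for equation $i$ is at least the $i$th diagonal block of $\nu_0\mathcal V(z_0)$. Proposition 2.1(b) therefore gives the improvement. The term $j=0$ in (3) reflects optimal weighting, and the terms $j\ge1$ come from later observations.

Both parts of the theorem concern functionals $\langle\ell_n,G\rangle$. For $\lambda\ne0$ and $\ell\neq0$, the two cases are
$$\text{(a)}\ \ \ell_n=h^{-1/2}K\{(\cdot-z_0)/h\}\lambda,\ \ \sigma^2=\nu_0\lambda^T\mathcal M(z_0)^{-1}\lambda;\qquad \text{(b)}\ \ \ell_n=\ell,\ \ \sigma^2=\langle\ell,\mathcal I^{-1}\ell\rangle. \tag{5}$$
In case (a), $\sqrt n\langle\ell_n,G\rangle=\sqrt{nh}\,\lambda^TG_h(z_0)$.

**Theorem 2.2.** *(Efficiency) Under the conditions of Theorem 2.1, take either case of (5). There are smooth $v_n$ and laws $P_{n,a}$, $a\in\mathbb R$, contiguous to the true law $P=P_{n,0}$, under which (1) holds for $1\le t\le n$ with coefficients $G_{n,a}=G+av_n/\sqrt n$. They have the following properties.*

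*(a) For all estimators $T_n$ and every continuous nondecreasing loss $w\ge0$,*
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{a\in F}E_{n,a}\,w\big(\sqrt n\,|T_n-\langle\ell_n,G_{n,a}\rangle|\big)\ge E\,w(|\mathcal N(0,\sigma^2)|).$$

*(b) Under every $P_{n,a}$, $\sqrt n\langle\ell_n,\hat G-G_{n,a}\rangle\xrightarrow{d}\mathcal N(0,\sigma^2)$. Hence $\langle\ell_n,\hat G\rangle$ attains the bound for bounded $w$.*

**Remark 2.4.** Taking $G_h(z_0)$ as the target holds the bias fixed, so that variances can be compared. The bound refers to the model defined by (1) alone. The alternatives need not satisfy all of Assumption A: they start at date 1, and their densities have small jumps.

### 2.5 Inferences

On the final block, compute
$$\hat\Sigma=\hat H^{-1}\Big\{\frac1N\sum_tR_t^TA_t\tilde\psi_t\tilde\psi_t^TA_t^TR_t\Big\}\hat H^{-T}.$$
Let $e_k$ be the $k$th unit vector of $\mathbb R^{\kappa d}$. Put $\ell_{z,k}=P_J[h^{-1/2}K\{(\cdot-z)/h\}e_k]$ and $\hat\sigma_k^2(z)=\ell_{z,k}^T\hat\Sigma\ell_{z,k}$. With $\xi$ an independent standard normal vector, let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of
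$$\max_k\sup_{h\le z\le1-h}|\ell_{z,k}^T\hat\Sigma^{1/2}\xi|/\hat\sigma_k(z).$$

**Theorem 2.3.** *(Simultaneous Bands) Under Assumptions A and B, for $\alpha\in(0,1)$,*
$$P\Big\{|\hat G_{h,k}(z)-G_{h,k}(z)|\le\frac{\hat c\,\hat\sigma_k(z)}{\sqrt{Nh}}\ \text{ for all }k\le\kappa d,\ z\in[h,1-h]\Big\}\to1-\alpha.$$
*If $nh^5\log n\to0$, the same holds with $G$ in place of $G_h$. At the points of Theorem 2.1(a), $\hat\sigma_k^2(z_0)\to\nu_0[\mathcal M(z_0)^{-1}]_{kk}$ in probability.*

Smoothing leaves a constant unchanged on $[h,1-h]$. The bands can therefore be used to test constancy of the network $\Gamma$ without undersmoothing.

## 3 An Analytical Example

Take $\kappa=\kappa_1=1$ and $u_t=q_t+\varepsilon_t$. Let $Z_t$ be uniform, $U_t$ standard normal, and $\varepsilon_t$ normal with $\tau$-quantile zero, all mutually independent. Let $G$ be smooth, with $\sup|\Gamma|<1$ and $\inf|B|>0$.

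The Markov chain $q_t$ has a positive continuous transition density, and $E(|q_t|\mid q_{t-1})\le\rho|q_{t-1}|+C$. It is therefore geometrically ergodic, which gives A2 for the stationary solution. The moment bound in A4 follows from $|q_t|\le C\sum_j\rho^j(1+|U_{t-j-1}|)$. The other conditions are immediate.

Here $W_t=W$ and $\Omega(z)=\Omega$ are constant, and future states are independent of $(Z_t,X_t)$. Thus $\mathcal V=(W\Omega)^{-1}$, and (3) gives
$$\mathcal M(z)^{-1}=\{1-E\,\Gamma(Z_t)^2\}\,\mathcal V(z).$$
If $\Gamma\equiv0.9$, our variance is 19% of the oracle's. The ratio tends to zero as persistence increases.

The example also shows why we need a new first stage. Equation (11) of Cai and Liu (2021) writes $q_t$ as a function of $(Z_t,U_{t-1},U_{t-2},\dots)$. Let $\Gamma\ne0$ and $B$ be constant, and let $\gamma_0$ be nonconstant. Condition on all the variables generating $\mathcal F_{t-1}$ except $Z_{t-1}$. Then $q_t$ equals $\Gamma\gamma_0(Z_{t-1})$ plus a known quantity, while $Z_{t-1}$ has a positive conditional density by Bayes' formula. So no such representation exists. The same argument applies with $U_t=|u_t|$ and $|\Gamma|+|B|<1$. Our proofs use none of the results of that paper.

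## 4 Conclusion

Under Assumptions A and B, the efficient covariance for the smoothed coefficients of the FCVAR-DQ model is $\nu_0\mathcal M(z)^{-1}$. It is attained without a parametric model for the conditional densities and without nonconvex optimization. Practical tuning, estimation without sample splitting, and networks of growing dimension are not treated here.

## References

Bickel, P.J. (1982). On Adaptive Estimation. *Annals of Statistics*, 10, 647–671.

Cai, Z. and Liu, X. (2021). A Functional-Coefficient VAR Model for Dynamic Quantiles with an Application to Constructing Financial Network. Working paper, University of Kansas.

Cai, Z., Liu, X. and Su, L. A Functional-Coefficient VAR Model for Dynamic Quantiles and Its Application to Constructing Nonparametric Financial Network. Later version of Cai and Liu (2021).

Cai, Z. and Xu, X. (2008). Nonparametric Quantile Estimations for Dynamic Smooth Coefficient Models. *Journal of the American Statistical Association*, 103, 1595–1608.

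Chamberlain, G. (1987). Asymptotic Efficiency in Estimation with Conditional Moment Restrictions. *Journal of Econometrics*, 34, 305–334.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central Limit Theorems and Bootstrap in High Dimensions. *Annals of Probability*, 45, 2309–2352.

Deng, R., Shen, G. and Chan, N.H. (2026). Nonparametric GARCH: An Iterated Neural Estimator. arXiv:2611.04157.

Engle, R.F. and Manganelli, S. (2004). CAViaR: Conditional Autoregressive Value at Risk by Regression Quantiles. *Journal of Business & Economic Statistics*, 22, 367–381.

Gao, J., Liu, F. and Peng, B. (2026). Time-Varying Quantile VAR Models: Estimation and Inference. arXiv:2610.36634.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Koenker, R. and Bassett, G. (1978). Regression Quantiles. *Econometrica*, 46, 33–50.

Komunjer, I. and Vuong, Q. (2010). Semiparametric Efficiency Bound in Time-Series Models for Conditional Quantiles. *Econometric Theory*, 26, 383–405.

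Li, J. and Liao, Z. (2020). Uniform Nonparametric Inference for Time Series. *Journal of Econometrics*, 219, 38–51.

Linton, O. and Mammen, E. (2005). Estimating Semiparametric ARCH(∞) Models by Kernel Smoothing Methods. *Econometrica*, 73, 771–836.

Linton, O. and Mammen, E. (2008). Nonparametric Transformation to White Noise. *Journal of Econometrics*, 142, 241–264.

Liu, X. *Econometric Modeling for Functional-Coefficient VAR Models: Theories and Applications*. Dissertation, University of Kansas.

Newey, W.K. and Powell, J.L. (1990). Efficient Estimation of Linear and Type I Censored Regression Models under Conditional Quantile Restrictions. *Econometric Theory*, 6, 295–317.

Powell, J.L. (1991). Estimation of Monotonic Regression Models under Quantile Restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

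White, H., Kim, T.H. and Manganelli, S. (2015). VAR for VaR: Measuring Tail Dependence Using Multivariate Regression Quantiles. *Journal of Econometrics*, 187, 169–188.

Xiao, Z. and Koenker, R. (2009). Conditional Quantile Estimation for Generalized Autoregressive Conditional Heteroscedasticity Models. *Journal of the American Statistical Association*, 104, 1696–1712.

## Appendix: Mathematical Proofs

We begin with three elementary bounds. The Legendre basis on each interval gives
$$\|v\|_\infty\le2\sqrt J\|v\|\quad(v\in\mathcal S_J),\qquad\|G-P_JG\|_\infty\le CJ^{-2}. \tag{6}$$

Let $Y_t$ be a fixed vector-valued function of $(V_{t-m-1},\dots,V_t)$ with $|Y_t|\le y$. For $j>m+1$ we have $\big|E(Y_0^TY_j)-|EY_0|^2\big|\le2y^2\beta(j-m-1)$. Its average $\bar Y$ over at least $\lfloor n/m\rfloor$ consecutive dates therefore satisfies
$$E|\bar Y-EY_0|^2\le Ly^2/n. \tag{7}$$

Next, $|\dot q_t[v]|^2\le C\sum_j\rho^j|v(Z_{t-j})|^2|X_{t-j}|^2$. Conditioning on $Z_{t-j}$ and applying Hölder's inequality gives, for any event $\mathcal E$,
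$$E\{1_{\mathcal E}|\dot q_t[v]|^2\}\le C\|v\|^2\sup_j\operatorname*{ess\,sup}P(\mathcal E\mid Z_{t-j})^{1-2/p}. \tag{8}$$
By A4, $P(|X_t|>M\mid Z_s)\le CM^{-2}$ and $P(\chi_t=0\mid Z_s)\le C/m$ for all $s$ and $t$.

**Proof of Proposition 2.1.** (a) The upper bounds follow from A1, A4 and the boundedness of $W_t$.

For the lower bound, use the identity $v(Z_t)X_t=\dot q_t[v]-\Gamma(Z_t)\dot q_{t-1}[v]$. With stationarity, A3 and A4, it gives $E|\dot q_t[v]|^2\ge c\|v\|^2$. By (8), half of this bound survives restriction to $\{|X_t|\le M\}$ for a large fixed $M$. On that event $W_t$ and $D_t$ are bounded below. Hence
$$\langle v,\mathcal Iv\rangle\ge c\|v\|^2,\qquad E\{\dot q_t[v]^TD_t\dot q_t[v]\}\ge c\|v\|^2. \tag{9}$$
The same truncation, applied to the term $j=0$ of (3), gives $\mathcal M\ge cI$.

Expand (2) as a double series over the lags $j,k$. The $(j,k)$ term has operator norm at most $C\rho^{j+k}$. By stationarity, the terms with $j=k$ sum to multiplication by $\mathcal M$.

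For $j\ne k$, insert the factor $1\{|X_{t-j}|\le M,|X_{t-k}|\le M\}$. By Cauchy–Schwarz and A4, this changes the operator by $O(M^{1-p/2})$ in norm. By A3, what remains is an integral operator with a bounded kernel, which is compact. Norm limits of compact operators are compact, so the off-diagonal sum is compact.

(b) Let $\mathcal M_0$ be the term $j=0$ of (3). Given $Z_t=z$, the vector $(A_t^*\psi_t)\otimes X_t$ has second moment $\mathcal M_0/f_z$. Its cross moment with $\psi_t\otimes X_t$ is $\Omega^*$. The Schur complement of their joint moment matrix is positive semidefinite, so $\mathcal V\ge\mathcal M_0^{-1}\ge\mathcal M^{-1}$.

Suppose that $\Gamma$ is nonsingular almost everywhere. Then the smallest eigenvalue $\lambda_t$ of $\Gamma(Z_{t+1})^TW_{t+1}\Gamma(Z_{t+1})$ is almost surely positive. The term $j=1$ of (3) is at least $f_zI\otimes E(\lambda_tX_tX_t^T\mid Z_t=z)$, which is positive definite by A4. Hence $\mathcal M_0^{-1}>\mathcal M^{-1}$. □

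We use three conventions below.

*Independent blocks.* There are $O(\log n)$ blocks, and each uses at most $m+1$ earlier dates. By the definition of $\beta$, their joint law is within total variation $O(\log n)\,\beta(\lfloor n/m\rfloor-m-1)$ of the product of their laws. This tends to zero, since summability and monotonicity give $\beta(j)=o(1/j)$. We may therefore take the blocks from independent copies of the process, and treat the output of earlier blocks as fixed.

*Negligible terms.* The error $q_t-q_t(G)=\Pi_{t,m}q_{t-m}$ has second moment $O(\rho^{2m})$, which is smaller than every power of $n$. We call such quantities negligible. They are only ever multiplied by powers of $n$, and we omit them from the bounds.

*Close candidates.* Write $\Delta=G-\tilde G$ and $\epsilon=\|\Delta\|_\infty$. Call $\tilde G$ close if $\epsilon\le1/J_0$. Note that $L/J_0\to0$.

**Lemma A.1.** *Put $|v|_t=\sum_{j<m}|v(Z_{t-j})|$, so that $E|v|_t^2\le L\|v\|^2$. Let $R_t^0$ be $R_t$ computed at $G$. Uniformly over close $\tilde G$, on $\{\chi_t=1\}$ and for $s\in\{t-1,t\}$,*
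$$|q_s(\tilde G)|\le L,\qquad|q_s(\tilde G)-q_s(G)|\le L\epsilon,\qquad|R_tv|\le L|v|_t,$$
$$|R_tv-R_t^0v|\le L\epsilon|v|_t,\qquad|q_t(G)-q_t(\tilde G)-R_t\Delta|\le L\epsilon|\Delta|_t.$$
*In particular, $|R_t|\le L\sqrt J$ on $\mathcal S_J$. Moreover, uniformly over close $\tilde G$,*
$$\sup_{\|v\|\le1}E|R_tv-\dot q_t[v]|^2\to0. \tag{10}$$

*Proof.* Expand a product of $j$ matrices $\tilde\Gamma=\Gamma+(\tilde\Gamma-\Gamma)$ and apply A1 to each run of factors $\Gamma$. This gives
$$|\tilde\Pi_{t,j}-\Pi_{t,j}|\le C\{(\rho+C\epsilon)^j-\rho^j\}. \tag{11}$$
So products decay geometrically along the segment from $G$ to $\tilde G$, and the filtered regressors are $O(m)$ when $\chi_t=1$.

The function $q_t(\tilde G)$ is affine in each of the $m$ matrices $\tilde G(Z_{t-j})$ separately. Its first and second partial derivatives consist of such products and one filtered regressor, so they are $O(m)$. Taylor's formula gives the five bounds, and (6) gives the bound on $|R_t|$.

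Comparing the truncated and stationary recursions, we obtain
$$|R_t^0v-\chi_t\dot q_t[v]|\le C\rho^{m}|q_{t-m}|\,|v|_t+C\sum_{j\ge m}\rho^j|v(Z_{t-j})||X_{t-j}|.$$
By A4, the right side is negligible in mean square. By (8), $E(1-\chi_t)|\dot q_t[v]|^2=o(1)\|v\|^2$. Since $L\epsilon\to0$, (10) follows. □

**Lemma A.2.** *Consider the step (4) with $J\le2n^{4/15}$ and a fixed close $\tilde G\in\mathcal S_J$. Let $A_t$ be a fixed function of $\tilde S_t$ with $|A_t|\le C$. Put*
$$H=E(R_t^TA_tD_tR_t),\qquad\bar s=|\mathcal T|^{-1}\sum_{t\in\mathcal T}R_t^TA_t\psi_t,\qquad\eta=\epsilon+n^{-3/20},$$
*and suppose $\|H^{-1}\|_{op}\le C$. With probability at least $1-C/m$, we have $\|\hat H-H\|_{op}\le L\eta$, $|\bar s|\le L\sqrt{J/n}$ and*
$$\|G^+-G-H^{-1}\bar s\|\le L\big\{J^{-2}+\eta\big(\|\Delta\|+\sqrt{J/n}\big)+\sqrt{\epsilon J/n}\big\}. \tag{12}$$
*The constants do not depend on $J$ or $\tilde G$.*

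*Proof.* We bound second moments. Chebyshev's inequality then costs a factor $\sqrt m$, which is absorbed in $L$. The bound on $\bar s$ follows from (7).

By A5, $E_{t-1}\tilde D_t$ is bounded and lies within $C(b+|q_t(\tilde G)-q_t|)$ of $D_t$. Also, $E_{t-1}|\tilde D_t|^2\le C/b$. Lemma A.1 gives $\|E\hat H-H\|_{op}\le L(b+\epsilon)$. Split each summand of $\hat H$ into a martingale difference and its conditional mean. By orthogonality and (7),
$$E|\hat H-E\hat H|^2\le LJ^2/(nb)\le Ln^{-3/10}.$$
This proves the bound on $\hat H$. As $L\eta\to0$, it also gives $\|\hat H^{-1}\|_{op}\le C$.

Split the summands of $\hat s-\bar s$ in the same way. Since $E_{t-1}|\tilde\psi_t-\psi_t|^2\le C|q_t(\tilde G)-q_t|$, the martingale part has second moment at most $L\epsilon J/n$. Up to negligible terms, the conditional means are bounded by $L\epsilon\sqrt J$. By (7), their average is within $L\epsilon\sqrt{J/n}$ of its expectation.

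On $\{\chi_t=1\}$, the Lipschitz condition and Lemma A.1 give
$$E_{t-1}\tilde\psi_t=D_t\{q_t-q_t(\tilde G)\}+O(|q_t-q_t(\tilde G)|^2)=D_tR_t\Delta+O(L\epsilon|\Delta|_t).$$
Write $\Delta=P_J\Delta+(G-P_JG)$, pair with unit vectors of $\mathcal S_J$, and apply Cauchy–Schwarz. The expectation is then $HP_J\Delta$ up to an error of norm at most $L(J^{-2}+\epsilon\|\Delta\|)$. Thus
$$\hat s=HP_J\Delta+\bar s+e,\qquad|e|\le L\big(J^{-2}+\epsilon\|\Delta\|+\sqrt{\epsilon J/n}\big).$$
Now (12) follows from (6) and the identity
$$G^+-P_JG-H^{-1}\bar s=\hat H^{-1}\{e+(H-\hat H)(P_J\Delta+H^{-1}\bar s)\}.\qquad\square$$

**Lemma A.3.** *With probability tending to one, the pilot satisfies $\|\Delta\|\le Ln^{-2/5}$ and $\epsilon\le Ln^{-3/10}$.*

*Proof.* Let $\omega=\max(\rho,1/2)^r$. Then $\omega=n^{-o(1)}$ and $LJ_0^4\omega\to0$.

*The quantile regressions.* Let $\rho_\tau(x)=x\psi(x)$, and use the loss $\chi_t\{\rho_\tau(u_{it}-x)-\rho_\tau(u_{it})\}$ at a prediction $x$. It is Lipschitz in $x$ and bounded by $L$ on the fitted class.

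Round the coefficients to a grid of mesh $2^{-r}$. This changes the loss by at most $L\omega$. There are $\exp\{O(r^2+r\log m)\}=n^{o(1)}$ pairs of a cube and a grid vector. By (7) and a union bound, with probability tending to one, every pair has empirical loss on its cube within $n^{-1/4}$ of its mean. Summing over cubes, the empirical and population risks differ by at most $L\omega$ uniformly on the class.

Now truncate
$$q_t(G)=\sum_{j<m}\Pi_{t,j}\{\gamma_0(Z_{t-j})+B(Z_{t-j})U_{t-j-1}\}$$
after $r$ terms, and replace the states by the centre of their cube. By A1, this gives a member of the class within $L\omega$ of $q_t(G)$ on $\{\chi_t=1\}$. So the risk of $\check q_{it}$ exceeds that of $q_{it}$ by at most $L\omega$.

The conditional excess risk at $q_{it}+\delta$ is $\int_0^\delta\int_0^xf_{it}(q_{it}+y)\,dy\,dx$. On $\{\chi_t=1\}$, outside an event of negligible probability, $|X_t|\le L$ and $|\check q_t-q_t|\le L$. By A5, $f_{it}\ge1/L$ within distance $1/L$ of $q_{it}$, so the conditional excess risk is at least $\delta^2/L$. The exceptional event contributes negligibly by Hölder's inequality. Hence
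$$E\chi_t|\check q_t-q_t|^2\le L\omega. \tag{13}$$

*Least squares.* For unit $v\in\mathcal S_{J_0}$, A4 and conditional Hölder give $E\chi_t\chi_{t-1}|v(Z_t)X_t|^2\ge c$. By (6) and (13), replacing $X_t$ by $\check X_t$ changes this by $o(1)$. By (7), the sample Gram matrix is therefore bounded below with probability tending to one.

The trimmed residual at $v=P_{J_0}G$ has mean square at most $L\omega+CJ_0^{-4}$. Markov's inequality and the projection property of least squares give $\|G_0-G\|\le mJ_0^{-2}$ with probability tending to one.

*Doubling.* For $A_t=I$ and a close candidate, (9) and (10) give $H\ge cI$. Also, $\sqrt{J_k/n}\le CJ_k^{-2}$ for $J_k\le2n^{1/5}$. If $G_{k-1}$ is close, Lemma A.2 therefore gives
$$\|G_k-G\|\le L_1\{J_k^{-2}+(J_0^{-1}+n^{-3/20})\|G_{k-1}-G\|\},$$
with one polylogarithmic factor $L_1$ for all $k$.

Put $L_2=\max(m,2L_1)$ and suppose $\|G_{k-1}-G\|\le L_2J_{k-1}^{-2}$. By (6), $\|G_{k-1}-G\|_\infty\le CL_2J_{k-1}^{-3/2}$, so $G_{k-1}$ is close for large $n$. The last display then gives $\|G_k-G\|\le L_2J_k^{-2}$. The total failure probability of this induction is $O(\log n/m)\to0$. The last step and (6) give both claims. □

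From now on $J$, $\tilde G$, $A_t$, $H$ and $\bar s$ refer to Step Three.

**Lemma A.4.** *On an event of the earlier blocks with probability tending to one, $|A_t|\le C$ and*
$$\sup_{v\in\mathcal S_J,\ \|v\|\le1}E|A_t^TR_tv-A_t^{*T}\dot q_t[v]|^2=o(1). \tag{14}$$
*On this event, $H$ and $\Upsilon=E(R_t^TA_t\Psi_tA_t^TR_t)$ both equal $P_J\mathcal IP_J+o(1)$ in operator norm on $\mathcal S_J$.*

*Proof.* Fix a pilot satisfying Lemma A.3. At most $L$ cubes $Q$ can be reached when $\chi_t=1$. Let $1_Q$ be the indicator of $\{\chi_t=1,\tilde S_t\in Q\}$.

Argue as in Lemma A.2 and take a union bound over cubes. With probability tending to one, the block averages of $1_Q$, $1_Q\tilde D_t$ and $1_Q\tilde\psi_t\tilde\psi_t^T$ are all within $L(nb)^{-1/2}=Ln^{-5/12}$ of their means. So the discarded cubes have total probability at most $Ln^{-3/10}$, and each retained cube has probability at least $n^{-3/10}/2$.

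On retained cubes, $\bar D$ and $\bar\Psi$ are therefore within $L(n^{-7/60}+b+\epsilon)$ of $E(D_t\mid1_Q=1)$ and $E(\Psi_t\mid1_Q=1)$. With A5, this gives $|A_t|\le C$.

On $\{\chi_t=1\}$ we have $|\tilde S_t-S_t|\le1/m$ outside an event of negligible probability. The functions giving $D_t$ and $\Psi_t$ are uniformly continuous on bounded sets. For fixed $M$, it follows that $|A_t-A_t^*|=o(1)$ uniformly on $\{\chi_t=1,|X_t|\le M\}$, apart from an event of probability at most $Ln^{-3/10}$. For unit $v\in\mathcal S_J$, therefore,
$$E|(A_t-A_t^*)^TR_tv|^2\le o(1)+CE\big[1\{|X_t|>M\}|R_tv|^2\big]+LJn^{-3/10}.$$
The last term is at most $Ln^{-1/30}$. Apply (10) and (8), letting $n\to\infty$ and then $M\to\infty$. This proves (14). The last claim follows from (10), (14) and $A_t^*D_t=A_t^*\Psi_tA_t^{*T}=W_t$. □

**Theorem A.5.** *(Bahadur representation) Under Assumption A, $\|\hat G-G-H^{-1}\bar s\|=O_p(Ln^{-31/60})$.*

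*Proof.* Lemma A.4 and (9) give $\|H^{-1}\|_{op}\le C$. Insert the rates of Lemma A.3 and $J\asymp n^{4/15}$ into (12). Up to factors $L$, the four terms have orders $n^{-32/60}$, $n^{-33/60}$, $n^{-31/60}$ and $n^{-31/60}$. □

**Lemma A.6.** *Suppose that $v_n$ is bounded in $\mathbb H$ and*
$$\|v_n-P_Jv_n\|\to0,\qquad\|\mathcal Iv_n-\ell_n\|\to0,\qquad\langle\ell_n,v_n\rangle\to\sigma^2. \tag{15}$$
*Put $y_t=\dot q_t[v_n]^TA_t^*\psi_t$ and $\zeta_n=n^{-1/2}\sum_{t=1}^ny_t$. Then*
$$\frac1n\sum_{t=1}^ny_t^2\xrightarrow{p}\sigma^2,\qquad\zeta_n\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sqrt n\langle\ell_n,\hat G-G\rangle=\zeta_n+o_p(1).$$

*Proof.* Let $y_t^0=(R_t^0P_Jv_n)^TA_t^*\psi_t$. Both $y_t$ and $y_t^0$ are martingale differences. We have $Ey_t^2=\langle v_n,\mathcal Iv_n\rangle\to\sigma^2$, and $E(y_t-y_t^0)^2\to0$ by (8) and (10). It therefore suffices to treat $y_t^0$.

Since $|y_t^0|\le L\sqrt J$, (7) gives $n^{-1}\sum(y_t^0)^2\xrightarrow{p}\sigma^2$. A martingale array whose increments are uniformly $o(1)$ and whose sum of squares tends in probability to $\sigma^2$ has the limit $\mathcal N(0,\sigma^2)$ (Hall and Heyde, 1980, Theorem 3.2). This proves the first two claims.

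Put $w_n=H^{-T}P_J\ell_n$. Lemma A.4 and (15) give $H^TP_Jv_n=P_J\ell_n+o(1)$, so $\|w_n-v_n\|\to0$. By Theorem A.5,
$$\langle\ell_n,\hat G-G\rangle=\frac1N\sum_t(R_tw_n)^TA_t\psi_t+o_p(n^{-1/2}).$$
By (14), each summand differs from $y_t^0$ by a martingale difference with second moment $o(1)$. Since $N/n\to1$, the third claim follows. □

**Proof of Theorem 2.1.** In case (b) of (5), $v_n=\mathcal I^{-1}\ell$ satisfies (15).

In case (a), take $v_n=\mathcal M(z_0)^{-1}\ell_n$. Then $\langle\ell_n,v_n\rangle=\sigma^2$ for small $h$. The Lipschitz property of $K$ gives $\|v_n-P_Jv_n\|\le C/(Jh)\to0$. The $v_n$ are bounded and their supports shrink to a point, so they converge weakly to zero. The compact part of $\mathcal I$ therefore sends them to zero in norm. Finally, since $\mathcal M$ is bounded and $z_0$ is a Lebesgue point,
$$\|\mathcal Mv_n-\ell_n\|^2\le\frac Ch\int_{z_0-h}^{z_0+h}|\mathcal M(z)-\mathcal M(z_0)|^2dz\to0.$$
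So (15) holds. The theorem follows from Lemma A.6, the Cramér–Wold device and $G_h(z_0)=G(z_0)+h^2\mu_2G^{(2)}(z_0)/2+o(h^2)$. □

**Proof of Theorem 2.2.** By truncating and mollifying the $v_n$ just used, we may take them smooth, with $\|v_n\|_\infty\le n^{1/4}$, while keeping (15). Fix $a$.

*The perturbed quantiles.* Let $q_t'$ follow the recursion with $G_{n,a}$ from $q_0'=q_0$, and put $\delta_t=q_t'-q_t$. With $\Gamma_{n,a}$ the autoregressive block of $G_{n,a}$,
$$\delta_t=\Gamma_{n,a}(Z_t)\delta_{t-1}+an^{-1/2}v_n(Z_t)X_t.$$
By (11) and A4, under $P$,
$$\sum_{t=1}^nE|\delta_t-an^{-1/2}\dot q_t[v_n]|^2\to0,\qquad E\max_{t\le n}|\delta_t|^p\le C\big(\|v_n\|_\infty/\sqrt n\big)^{p-2}\to0. \tag{16}$$
In particular, $\sum|\delta_t|^3=o_p(1)$.

*The alternatives.* Let $\psi_t'=\psi(u_t-q_t')$ have conditional mean $\pi_t$ and conditional covariance $\Psi_t'$ under $P$. By A5,
$$\pi_t=-D_t\delta_t+O(|\delta_t|^2),\qquad\Psi_t'=\Psi_t+O(|\delta_t|),\qquad E_{t-1}|\psi_t'-\psi_t|^2\le C|\delta_t|. \tag{17}$$
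For a small constant $c_0$, on $\{|\delta_t|\le c_0\}$ define
$$\Lambda_t=1-\pi_t^T(\Psi_t')^{-1}(\psi_t'-\pi_t).$$
Then $\Lambda_t\ge1/2$, $E_{t-1}\Lambda_t=1$ and $E_{t-1}(\Lambda_t\psi_t')=0$.

Construct $P_{n,a}$ sequentially. Keep the law on $\mathcal F_0$, and keep the conditional law of $(Z_{t+1},U_t)$ given $\mathcal F_{t-1}$ and $u_t$. If $|\delta_t|\le c_0$, multiply the conditional law of $u_t$ by $\Lambda_t$. Otherwise, shift it by $\delta_t$. In both cases (1) holds with $q_t'$ and $G_{n,a}$.

*The likelihood ratio.* On the event $\{\max|\delta_t|\le c_0\}$, whose $P$-probability tends to one, the likelihood ratio is $\prod\Lambda_t$. By (17), when $|\delta_t|\le c_0$, the variable $\Lambda_t-1-\delta_t^TA_t^*\psi_t$ has conditional mean zero and conditional variance at most $C|\delta_t|^3$. Together with (16), this gives
$$\Lambda_t-1=an^{-1/2}y_t+e_t$$
on that event, for martingale differences $e_t$ with $\sum E_{t-1}e_t^2=o_p(1)$. By Lenglart's inequality, $\sum e_t$ and $\sum e_t^2$ are $o_p(1)$. Also, $\max|\Lambda_t-1|=o_p(1)$. Expanding the logarithm and using Lemma A.6, we obtain
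$$\log\frac{dP_{n,a}}{dP}=a\zeta_n-\frac{a^2\sigma^2}2+o_p(1).$$
This is local asymptotic normality with information $\sigma^2$, and it implies contiguity.

The target satisfies $\sqrt n\langle\ell_n,G_{n,a}-G\rangle\to a\sigma^2$. In a locally asymptotically normal family with information $i$ and target derivative $\dot\theta$, the local minimax risk is at least $Ew(|\mathcal N(0,\dot\theta^2/i)|)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Taking $i=\dot\theta=\sigma^2$ proves (a).

By Le Cam's third lemma, $\zeta_n\xrightarrow{d}\mathcal N(a\sigma^2,\sigma^2)$ under $P_{n,a}$. The expansion in Lemma A.6 persists by contiguity, which proves (b). □

**Proof of Theorem 2.3.** Fix earlier blocks satisfying Lemmas A.3 and A.4. Put $\Sigma=H^{-1}\Upsilon H^{-T}$, so that $cI\le\Sigma\le CI$.

*The covariance estimate.* The middle factor of $\hat\Sigma$ has mean within $L\epsilon$ of $\Upsilon$ in operator norm. By (7), it deviates from its mean by $O_p(LJ/\sqrt n)$. With Lemma A.2, this gives $\|\hat\Sigma-\Sigma\|_{op}=o_p(n^{-1/8})$. In the notation of Lemma A.6, $(P_J\ell_n)^T\Sigma P_J\ell_n=w_n^T\Upsilon w_n\to\sigma^2$. This proves the last assertion of the theorem.

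*Discretization.* Uniformly in $z$ and $k$, $|\ell_{z,k}|^2\to\nu_0$. The map $z\mapsto\ell_{z,k}$ is $C/h$-Lipschitz. For a grid of mesh $n^{-2}$ in $[h,1-h]$, define
$$|x|_*=\max_{k,\ z\in\text{grid}}|\ell_{z,k}^Tx|\big/(\ell_{z,k}^T\Sigma\ell_{z,k})^{1/2}\le C|x|.$$
Replacing the grid by the whole interval changes this by at most $C|x|/n$.

Nazarov's inequality states that the maximum of $M\ge2$ jointly normal standard variables falls in any interval of length $x$ with probability at most $Cx\sqrt{\log M}$ (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). So errors of order $o_p(1/\sqrt{\log n})$ do not affect convergence to the law of $|\Sigma^{1/2}\xi|_*$ in Kolmogorov distance.

*Gaussian approximation.* We combine the smooth maximum of those authors with a martingale stopping argument, as in Li and Liao (2020). Number the final block $1,\dots,N$, and put
$$x_t=N^{-1/2}H^{-1}R_t^TA_t\psi_t,\qquad\Sigma_t=\sum_{s\le t}E_{s-1}x_sx_s^T,\qquad\bar\Sigma=\Sigma+n^{-1/8}I.$$
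Then $|x_t|\le L\sqrt{J/n}$, and (7) gives $\|\Sigma_N-\Sigma\|_{op}=o_p(n^{-1/8})$. Replace $x_t$ by $x_t1\{\Sigma_t\le\bar\Sigma\}$, and redefine $\Sigma_t$ accordingly. The indicator is predictable, and with probability tending to one nothing changes. Let
$$Y_t=\sum_{s\le t}x_s+(\bar\Sigma-\Sigma_t)^{1/2}\xi.$$
Given $\mathcal F_{t-1}$, the law of $Y_{t-1}$ is obtained from that of $Y_t$ by replacing $x_t$ with an independent normal vector having the same mean and covariance.

Write $|x|_*$ as the maximum of $M=O(n^2)$ linear forms $l_j(x)$. Put $\delta=n^{-1/40}$ and $\theta=\delta^{-1}\log M$. The function $\theta^{-1}\log\sum_je^{\theta l_j(x)}$ lies between $|x|_*$ and $|x|_*+\delta$. For any threshold $y$, composing it with a smooth step gives a function $\phi$ with
$$1\{|x|_*\le y\}\le\phi(x)\le1\{|x|_*\le y+2\delta\}.$$
The third derivatives of $\phi$ in unit directions are at most $L\delta^{-3}$. A Taylor expansion at each $t$ gives
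$$|E\phi(Y_N)-E\phi(Y_0)|\le L\delta^{-3}J^{3/2}n^{-1/2}\le Ln^{-1/40}.$$

For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|_{op}\le\|A-B\|_{op}^{1/2}$. By the Gaussian maximal inequality, each of
$$(\bar\Sigma-\Sigma_N)^{1/2}\xi,\qquad(\bar\Sigma^{1/2}-\Sigma^{1/2})\xi,\qquad(\hat\Sigma^{1/2}-\Sigma^{1/2})\xi$$
therefore has $|\cdot|_*=O_p(Ln^{-1/16})$. Hence $|\sum x_t|_*$ and $|\Sigma^{1/2}\xi|_*$ are at vanishing Kolmogorov distance, and both are $O_p(\sqrt{\log n})$.

*Coverage.* By Theorem A.5 and the bound on $\hat\Sigma$,
$$\max_k\sup_z\frac{\sqrt{Nh}\,|\hat G_{h,k}(z)-G_{h,k}(z)|}{\hat\sigma_k(z)}=\Big|\sum_tx_t\Big|_*+O_p(Ln^{-1/60}).$$
The statistic defining $\hat c$ equals $|\Sigma^{1/2}\xi|_*+O_p(Ln^{-1/16})$. Let $\Phi_n$ be the distribution function of $|\Sigma^{1/2}\xi|_*$, which is continuous. Then $\Phi_n(\hat c)\xrightarrow{p}1-\alpha$, while $\Phi_n$ evaluated at the left side above is asymptotically uniform. This gives the coverage.

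Replacing $G_h$ by $G$ adds $O_p(\sqrt{nh^5})$ to the statistic. This is $o_p(1/\sqrt{\log n})$ when $nh^5\log n\to0$. □
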